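# The Communication Complexity of a PDE-Constrained Generalized Nash Equilibrium Problem with Pointwise State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized Nash equilibrium problem of Hintermüller and Surowiec, governed by the Poisson equation in dimension $d\le 3$ with a shared pointwise state constraint, is studied when desired states, control costs and control sets are private. The number of players is fixed, the data are bounded, and a uniform Slater condition holds. For arbitrary bounded closed convex control sets, a deterministic price algorithm finds the variational equilibrium to $L^2$-accuracy $\varepsilon$ with $O(\varepsilon^{-d})$ bits in $O(\varepsilon^{-d/(d+2)})$ rounds. Only communication is counted. Both orders are optimal in the worst case, as is shown for two players and an obstacle with a flat piece. Every protocol, even a randomized one, needs $\Omega(\varepsilon^{-d})$ bits to approximate any generalized Nash equilibrium, already for box constraints. For general convex control sets, every deterministic method based on responses to continuous convex tariffs needs $\Omega(\varepsilon^{-d/(d+2)})$ rounds to approximate the variational equilibrium. For box constraints, $O(\log^2(1/\varepsilon))$ rounds suffice, at the expense of a polylogarithmic factor in the number of bits.

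**Key words:** *generalized Nash equilibrium problem, PDE-constrained optimization, state constraints, communication complexity, decomposition methods, metric entropy*

**Mathematics Subject Classification:** *49M27, 65K15, 68Q11, 90C60, 91A10*

## 1 Introduction

When several decision makers act on one physical system, each usually knows its own goals and limitations but not those of the others. An equilibrium can then only be found by exchanging information. If the system is governed by a partial differential equation (PDE), the private information is infinite dimensional, and it is not clear how much of it has to be disclosed. We answer this question for the generalized Nash equilibrium problem (GNEP) of Hintermüller and Surowiec [11], in which the players control the righthand side of the Poisson equation and share a pointwise state constraint.

Two observations in [11] motivate our work. First, the optimality system is condensed there to two equations, so that a single function $p$ determines the decisions of all players. One may regard $p$ as a price. Forming the condensed system, however, requires everybody's data. Second, it is noted there that general convex control sets could be admitted, although the pointwise reformulation behind the Newton method may then be lost. We ask what it costs to find the price when the data stay with the players, for boxes and for general convex sets.

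Later methods for GNEPs in function space include path-following [12], augmented Lagrangian methods [15], and splitting methods in which the players solve separate subproblems [8, 22]. Iteration complexity for finite dimensional GNEPs is studied in [13]. For the present game, the accelerated dual gradient method [6] gives accuracy $\varepsilon$ in the controls after $O(\varepsilon^{-1})$ rounds, each of which transmits whole functions. Communication complexity has been studied for finite dimensional optimization [23, 24], for allocation problems [21] and for finite games [5]. We know of no earlier matching bounds, in bits or in rounds, for a PDE-constrained game.

Our results concern a fixed number of players, bounded data and a uniform Slater condition. Theorem 3.3 gives one algorithm that uses $O(\varepsilon^{-d})$ bits and $O(\varepsilon^{-d/(d+2)})$ rounds for all bounded closed convex control sets. In the plane, the error in the controls thus decays like $T^{-2}$ in the number $T$ of rounds, although the multiplier is only a measure.

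Neither order can be improved. Our hard instances have two players and a nonpositive obstacle that vanishes on a cube. The bit bound (Theorem 4.1) holds in the original box-constrained model, under the constraint qualification of [11], for all randomized protocols, and whichever equilibrium is sought. The round bound (Theorem 4.3) concerns general convex control sets and the variational equilibrium. It holds for every deterministic method that lets the players solve their own problems under arbitrary continuous convex surcharges. Boxes escape this second bound: for them $O(\log^2(1/\varepsilon))$ rounds suffice, with nearly optimal bit count (Theorem 3.6). Arithmetic work between the rounds is not counted, and we make no claim about running time.

Several ideas come from elsewhere. Loginov et al. [16] showed that a stable center of a localization set improves the accelerated rate on the $\ell_1$-ball to $T^{-3}$ up to logarithms. Bullins et al. [10] obtained improved rates for nonsmooth problems, including problems on Sobolev balls. We use the same principle, with a center of gravity derived from the Wills functional, and obtain the order $T^{-2-4/d}$ for the dual objective. Our estimate of that functional is of the type proved by Mourtada [18]. The accelerated step is that of [4], and encoding within shrinking ranges goes back to [23]. Theorem 3.6 uses iterative refinement in the spirit of [1]. The lower bounds build on set disjointness [14], on resisting oracles and chain functions [19, 20], and on the splitting of a chain between two parties [2, 25].

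Section 2 introduces the game, the communication model and the dual problem. Section 3 contains the algorithms and Section 4 the lower bounds.

## 2 A GNEP with Private Data

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$ or $L^2(\Omega)^N$, and $\mathcal M(\overline\Omega)$ for the dual of $C(\overline\Omega)$. The following data are *public*:

- a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$;
- $N\ge2$ and measurable sets $B_i\subset\Omega$ with characteristic functions $\chi_i$;
- $f\in L^2(\Omega)$ and $\psi\in C(\overline\Omega)$ with $\psi|_{\partial\Omega}<0$;
- constants $R\ge1$ and $\tau>0$.

The following data are *private* to player $i$:

- $\alpha_i\in[1/R,R]$ and $y_d^i\in L^2(\Omega)$ with $\|y_d^i\|\le R$;
- a nonempty closed convex set $U_i\subset\{v\in L^2(\Omega):\|v\|\le R\}$.

The letter $C$ and the constants in $O(\cdot)$ depend only on the public data.

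Let $G=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions. This operator is bounded from $L^2(\Omega)$ to $H_0^1(\Omega)\cap C(\overline\Omega)$, and we denote its adjoint by $G^*:\mathcal M(\overline\Omega)\to L^2(\Omega)$. Its Green function is positive. Comparison with the fundamental solution gives $\sup_z\|G(\cdot,z)\|_{L^{5/2}}<\infty$. We set
$$|v|_*:=\|Gv\|_{C(\overline\Omega)},\qquad y(u):=G\Big(\sum_{i=1}^N\chi_iu_i+f\Big),\qquad U:=\prod_{i=1}^NU_i .$$
Player $i$ solves
$$\min\ J_i(u):=\tfrac12\|y(u)-y_d^i\|^2+\tfrac{\alpha_i}2\|u_i\|^2\quad\text{over }u_i\in U_i\quad\text{s.t. } y(u_i,u_{-i})\ge\psi. \tag{2.1}$$
A *generalized Nash equilibrium* is a point $u$ at which $u_i$ solves (2.1) for every $i$.

We denote by $\mathcal G$ the class of all such games that satisfy the Slater condition
$$y(u^\circ)\ge\psi+\tau\ \text{ on }\overline\Omega\quad\text{for some }u^\circ\in U. \tag{2.2}$$
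The point $u^\circ$ need not be known to anyone. The subclass $\mathcal G_{\rm box}$ consists of the games with $U_i=\{v:a_i\le v\le b_i\}$ and $a_i<b_i$ a.e., as in [11]. The strict uniform feasible response condition (SUFR) of [11], with margin $\tau$, requires that each player can achieve $y\ge\psi+\tau$ against every choice of the others. It implies (2.2).

**Definition 2.1 (Protocol).** In a protocol the players write bits on a common board. The transcript determines who writes next and when to stop. Each bit, and the final decision $\hat u_i$ of player $i$, is a function of the transcript and of that player's private data. A randomized protocol may also use a shared random variable. The *cost* is the largest possible number of bits. The protocol is *$\varepsilon$-accurate* on a class if, for each game in the class, $\hat u$ lies within distance $\varepsilon$ of some generalized Nash equilibrium, with probability at least $2/3$ in the randomized case.

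Anything computed from the transcript and the public data is known to all players and need not be transmitted.

Put $q_i:=Gy_d^i$ and
$$c_i(u_i):=\tfrac{\alpha_i}2\|u_i\|^2-(q_i,\chi_iu_i),\qquad P(u):=\sum_{i=1}^Nc_i(u_i)+\tfrac12\|y(u)\|^2 .$$
The reduction of the game to the minimization of $P$ is known, see [12]. We need it together with a bound on the price.

**Proposition 2.2 (The Equilibrium Price).** *For each game in $\mathcal G$, the functional $P$ has a unique minimizer $u^*$ on $\{u\in U:y(u)\ge\psi\}$, and $u^*$ is a generalized Nash equilibrium. A feasible point $u^*$ with state $y^*$ is this minimizer if and only if there is $\lambda^*\in\mathcal M(\overline\Omega)$ with*
$$\lambda^*\ge0,\quad\langle\lambda^*,y^*-\psi\rangle=0,\quad p^*=G^*(\lambda^*-y^*),\quad u_i^*=\operatorname{Proj}_{U_i}\big(\chi_i(p^*+q_i)/\alpha_i\big)\ \ \forall i. \tag{2.3}$$
*Moreover, $\|\lambda^*-y^*\|_{\mathcal M}\le\Lambda$ for a constant $\Lambda>0$ that depends only on the public data.*

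*Proof.* The functional $P$ is continuous and strongly convex, and the feasible set is nonempty, closed and convex. Hence the minimizer exists and is unique. It is an equilibrium because $J_i-P$ does not depend on $u_i$.

By (2.2) and the multiplier theorem for convex programs, minimality is equivalent to the existence of a complementary $\lambda^*\ge0$ such that $u^*$ minimizes $P-\langle\lambda^*,y(\cdot)-\psi\rangle$ over $U$. The first-order condition for the latter is (2.3). Comparison with $u^\circ$ gives $\tau\|\lambda^*\|_{\mathcal M}\le P(u^\circ)-P(u^*)\le C$. Finally, $\|y^*\|_{L^1}\le C$. □

We call $u^*$ the *variational equilibrium*. For boxes, (2.3) is the limiting optimality system of [11], with adjoint states $p^*+q_i$. The price $p^*$ belongs to the public set
$$K:=\{G^*\mu:\|\mu\|_{\mathcal M}\le\Lambda\}=\operatorname{cl}_{L^2}\{G\mu:\mu\in L^2(\Omega),\ \|\mu\|_{L^1}\le\Lambda\}.$$
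The two sets agree because both are closed and convex with support function $\Lambda|\cdot|_*$. The second description shows that $K$ is bounded in $L^{5/2}(\Omega)$.

During the algorithm the players will shrink their control sets. Let therefore $U_i'$ be closed and convex with $u_i^*\in U_i'\subset U_i$. For a price $p\in L^2(\Omega)$ define
$$F_i(p):=\max_{u_i\in U_i'}\ (p,\chi_iu_i)-c_i(u_i). \tag{2.4}$$
The maximizer $u_i(p)=\operatorname{Proj}_{U_i'}(\chi_i(p+q_i)/\alpha_i)$ is the *response* of player $i$. In a *price round*, the transcript determines a price, and each player solves (2.4) and may write a message about the result.

The function $F:=\sum_iF_i$ is convex. Its gradient $\nabla F(p)=\sum_i\chi_iu_i(p)$ is Lipschitz continuous with constant $L:=NR$. The public part of the dual problem is
$$\Phi(p):=\sup\big\{-(p,v)-\tfrac12\|G(v+f)\|^2:\ v\in L^2(\Omega),\ G(v+f)\ge\psi\big\},\qquad p\in K,$$
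with $\Phi=+\infty$ outside $K$. It is proper, convex and lower semicontinuous, and $\Phi(0)\le0$. We set
$$D:=F+\Phi,\qquad\operatorname{gap}(p):=D(p)+P(u^*).$$

**Lemma 2.3 (Error Bound).** *For every such choice of the sets $U_i'$, we have $\operatorname{gap}(p^*)=0$ and*
$$\|u(p)-u^*\|^2\le2R\operatorname{gap}(p)\quad\text{for all }p\in L^2(\Omega).$$

*Proof.* Let $v^*=\sum_i\chi_iu_i^*$. Strong concavity in (2.4) gives
$$F(p)\ge(p,v^*)-\sum_ic_i(u_i^*)+\tfrac1{2R}\|u(p)-u^*\|^2 .$$
Also $\Phi(p)\ge-(p,v^*)-\frac12\|y^*\|^2$. Adding these inequalities proves the estimate.

At $p=p^*$ the first inequality is an equality, since $u(p^*)=u^*$. So is the second. Indeed, if $y=G(v+f)\ge\psi$, then
$$-(p^*,v-v^*)-\tfrac12\|y\|^2+\tfrac12\|y^*\|^2=-\langle\lambda^*,y-\psi\rangle-\tfrac12\|y-y^*\|^2\le0 .\qquad\square$$

Let $\mathcal N(A,r)$ be the least number of balls of radius $r$ that cover a set $A$. We use two published results.

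- For a cube $Q'\subset\mathbb R^d$, $d\le3$, the unit ball of $H^2(Q')$ satisfies $\log\mathcal N(\cdot,r)\le Cr^{-d/2}$ in the supremum norm [7].
- There are universal constants $a,b>0$ such that every compact operator $S$ from a Hilbert space to a Banach space satisfies $\log\mathcal N(S^*\mathbb B,r)\le b\log\mathcal N(S\mathbb B,ar)$, where $\mathbb B$ denotes the respective unit balls [3].

**Lemma 2.4 (Encoding and Entropy).**

*(i) For $\rho,s>0$ there is a public code with at most $1+C(\rho/s)^{d/2}$ bits per word that represents each $v$ with $\|v\|\le\rho$ by some $\tilde v\in L^2(\Omega)$ with $|v-\tilde v|_*\le s$.*

*(ii) In $L^2(\Omega)$ we have $\log\mathcal N(K,r)\le Cr^{-d/2}$ for all $r>0$. In particular, $K$ is compact.*

*Proof.* Let $Q'\supset\overline\Omega$ be an open cube, and let $\Gamma v$ be the Newtonian potential of $v$ extended by zero. Then $\|\Gamma v\|_{H^2(Q')}\le C\|v\|$. The function $Gv-\Gamma v$ is harmonic in $\Omega$ with boundary values $-\Gamma v$. The maximum principle gives $|v|_*\le2\|\Gamma v\|_{L^\infty(Q')}$. By [7], the unit ball of $L^2(\Omega)$ is therefore covered by $\exp(Cs^{-d/2})$ sets of $|\cdot|_*$-diameter at most $s$. Scaling proves (i). Applying [3] to $G:L^2(\Omega)\to C(\overline\Omega)$ proves (ii). □

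In the situation of (i) we say that $v$ is *sent to accuracy $s$*.

## 3 The Algorithm

Each step of the algorithm either lowers the dual objective or yields a direction in which to look for $p^*$. We first show that such directions cannot occur often.

**Lemma 3.1 (Search Rule).** *There is a public constant $c_0$ with the following property. Let $M\in\mathbb N$ and $\delta=c_0M^{-1/2-2/d}$. Then there is a deterministic rule that produces points $z_1,z_2,\ldots\in L^2(\Omega)$, where $z_k$ depends on unit vectors $g_1,\dots,g_{k-1}$ supplied to it, such that no $p\in K$ satisfies*
$$(g_k,p-z_k)>\delta\quad\text{for all }k=1,\dots,M. \tag{3.1}$$

*Proof.* Put $\sigma=\delta/3$. Choose a subspace $X$ of finite dimension $n\ge1$ whose orthogonal projection $\Pi$ satisfies $\|p-\Pi p\|\le\sigma$ on $K$. For nonempty bounded $A\subset X$ define
$$\omega_A(\xi):=(2\pi\sigma^2)^{-n/2}\exp\Big(-\frac{\operatorname{dist}(\xi,A)^2}{2\sigma^2}\Big),\qquad W(A):=\int_X\omega_A\,d\xi .$$
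This is a scaled Wills functional. It is translation invariant and subadditive under unions, and $W(A)\ge1$.

Let $A_1=\Pi K$. Let $z_k$ be the barycenter of $\omega_{A_k}$, or $z_k=0$ if $A_k$ is empty, and set
$$A_{k+1}:=\{a\in A_k:(g_k,a-z_k)\ge2\sigma\}.$$
Suppose that $p\in K$ satisfies (3.1). Then $\Pi p\in A_{M+1}$.

Fix $k\le M$. Since $A_{k+1}\ne\emptyset$, we have $\Pi g_k\ne0$. Let $g=\Pi g_k/\|\Pi g_k\|$ and $H=\{\xi\in X:(g,\xi-z_k)\le0\}$. A halfspace that contains the barycenter of a log-concave density carries at least the fraction $1/e$ of its mass [17]. As $A_k$ is convex, $\omega_{A_k}$ is log-concave. Hence
$$\int_{X\setminus H}\omega_{A_{k+1}}\le\int_{X\setminus H}\omega_{A_k}\le(1-e^{-1})W(A_k).$$
For $\xi\in H$ and $a\in A_{k+1}$ we have
$$\|\xi-a\|^2-\|\xi+2\sigma g-a\|^2=4\sigma(g,a-\xi)-4\sigma^2\ge4\sigma^2 .$$
Thus $\omega_{A_{k+1}}(\xi)\le e^{-2}\omega_{A_{k+1}}(\xi+2\sigma g)$ on $H$, and $\int_H\omega_{A_{k+1}}\le e^{-2}W(A_{k+1})$. The two estimates give
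$$W(A_{k+1})\le\frac{1-e^{-1}}{1-e^{-2}}\,W(A_k)\le\tfrac34W(A_k).$$
Consequently,
$$\log W(A_1)\ge M\log(4/3). \tag{3.2}$$

To bound $W(A_1)$ from above, let $r=\sigma^{4/(d+4)}$. By Lemma 2.4, $A_1$ is a union of at most $\exp(Cr^{-d/2})$ sets, each contained in a ball of radius $r$ in $X$. Translate one such set $A$ so that its ball is centered at zero, and let $\gamma$ be a standard Gaussian vector in $X$. The variable $Z=\sup_{a\in A}(\gamma,a)$ is an $r$-Lipschitz function of $\gamma$. The substitution $\xi=\sigma\gamma$ and Gaussian concentration [9] give
$$W(A)=\mathbb E\exp\sup_{a\in A}\Big(\frac{(\gamma,a)}\sigma-\frac{\|a\|^2}{2\sigma^2}\Big)\le\mathbb E\,e^{Z/\sigma}\le\exp\Big(\frac{\mathbb EZ}\sigma+\frac{r^2}{2\sigma^2}\Big).$$
Since $d\le3$, Dudley's inequality [9] yields
$$\mathbb EZ\le C\int_0^r\sqrt{\log\mathcal N(A,t)}\,dt\le Cr^{1-d/4}.$$
Now $r^{1-d/4}/\sigma=r^2/\sigma^2=r^{-d/2}$. Therefore
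$$\log W(A_1)\le Cr^{-d/2}=C\,(c_0/3)^{-2d/(d+4)}M,$$
with $C$ independent of $c_0$, $M$ and $X$. For large $c_0$ this contradicts (3.2). □

Let $E_0\ge1$ be a public upper bound for $\operatorname{gap}(0)$ when $U_i'=U_i$. It exists because $\Phi(0)\le0$ and the data are bounded. Put
$$E_j=16^{-j}E_0,\qquad r_j=2\sqrt{2RE_j}.$$
In the algorithm, to *evaluate* a price $w\in\operatorname{dom}\Phi$ means that each player sends $F_i(w)$ with error at most $\theta\eta/(2N)$. This gives a public number $\tilde D(w)$ with $|\tilde D(w)-D(w)|\le\theta\eta/2$.

**Algorithm 1**

Data: $\varepsilon\in(0,1)$ and the public data.

1. Set $j:=0$, $w:=0$ and $U_i':=U_i$.
2. Each player computes $\bar u_i:=u_i(w)$. If $2RE_j\le\varepsilon^2$, the players output $\bar u$ and stop.
3. Set
$$\eta:=\frac{E_j}{80},\quad M:=\Big\lceil\Big(\frac{Lc_0^2}{2\eta}\Big)^{d/(2d+4)}\Big\rceil,\quad\theta:=\frac1M,\quad s:=\frac\eta{4N\Lambda}.$$
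Each player sets $U_i':=\{v\in U_i:\|v-\bar u_i\|\le r_j\}$ and sends $\chi_i\bar u_i$ to accuracy $s$. Evaluate $w$. Start the search rule with parameter $M$, and let $z$ be its first point.
4. Repeat $81M+1$ times:
   - (a) Set $x:=(1-\theta)w+\theta z$. Each player sends $\chi_i(u_i(x)-\bar u_i)$ to accuracy $s$. Let $v$ be the sum of the $N$ functions decoded here and the $N$ functions decoded in Step 3.
   - (b) Let $\zeta$ minimize $(v,\cdot)+\Phi+\frac{L\theta}2\|\cdot-z\|^2$. Evaluate $w^+:=(1-\theta)w+\theta\zeta$.
   - (c) If $\tilde D(w^+)\le\tilde D(w)-\theta\eta$, *accept* the step and set $w:=w^+$. Otherwise *reject* it. In that case, if $\zeta\ne z$, supply $(\zeta-z)/\|\zeta-z\|$ to the search rule and let $z$ be its next point.
5. Set $j:=j+1$ and go to Step 2.

**Lemma 3.2 (One Phase).** *Suppose that after Step 3 we have $u_i^*\in U_i'$ for all $i$ and $\operatorname{gap}(w)\le E_j$. Then $\operatorname{gap}(w)\le E_{j+1}$ after Step 4.*

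*Proof.* Consider one pass through (a)–(c) and put $g=\zeta-z$, so that $w^+-x=\theta g$. Smoothness and convexity of $F$ give
$$\begin{aligned}F(w^+)&\le F(x)+(\nabla F(x),w^+-x)+\tfrac{L\theta^2}2\|g\|^2\\&\le(1-\theta)F(w)+\theta F(p^*)+\theta(\nabla F(x),\zeta-p^*)+\tfrac{L\theta^2}2\|g\|^2 .\end{aligned}$$
Since $|v-\nabla F(x)|_*\le2Ns$ and $\zeta,p^*\in K$, we have $|(v-\nabla F(x),\zeta-p^*)|\le\eta$. The optimality of $\zeta$ yields
$$(v,\zeta-p^*)+\Phi(\zeta)-\Phi(p^*)\le L\theta\big((g,p^*-z)-\|g\|^2\big).$$
Together with the convexity of $\Phi$, these estimates imply
$$\operatorname{gap}(w^+)\le(1-\theta)\operatorname{gap}(w)+\theta\eta+L\theta^2\big((g,p^*-z)-\tfrac12\|g\|^2\big).$$
Let $\delta$ be as in Lemma 3.1. The choice of $M$ ensures $L\theta\delta^2\le2\eta$. Since $\delta\|g\|-\frac12\|g\|^2\le\frac12\delta^2$, we obtain
$$(g,p^*-z)\le\delta\|g\|\quad\Longrightarrow\quad\operatorname{gap}(w^+)\le\operatorname{gap}(w)-\theta\big(\operatorname{gap}(w)-2\eta\big). \tag{3.3}$$

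Assume that $\operatorname{gap}(w)\ge4\eta$ throughout Step 4. A rejected step satisfies $\operatorname{gap}(w^+)>\operatorname{gap}(w)-2\theta\eta$. By (3.3), it then satisfies $(g,p^*-z)>\delta\|g\|$, and in particular $g\ne0$. Lemma 3.1 shows that at most $M-1$ steps are rejected.

Each accepted step lowers $\tilde D(w)$ by at least $\theta\eta$. The total decrease is at most $E_j+\theta\eta$, because the gap is nonnegative. So at most $80M+1$ steps are accepted. This accounts for at most $81M$ steps, a contradiction.

Hence $\operatorname{gap}(w)<4\eta$ at some moment. Since $\tilde D(w)$ never increases, the final gap is at most $4\eta+\theta\eta\le5\eta=E_{j+1}$. □

**Theorem 3.3 (Upper Bound for Bits and Rounds).** *For every game in $\mathcal G$ and every $\varepsilon\in(0,1)$, Algorithm 1 returns $\bar u\in U$ with $\|\bar u-u^*\|\le\varepsilon$. It uses at most $C\varepsilon^{-d}$ bits and $C\varepsilon^{-d/(d+2)}$ price rounds.*

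*Proof.* We show by induction that, on entering Step 2 with index $j$, we have $u_i^*\in U_i'$ for all $i$ and $\operatorname{gap}(w)\le E_j$. This holds for $j=0$.

Suppose it holds for $j$, and denote the response in Step 2 by $\bar u^j$. Lemma 2.3 gives $\|\bar u^j-u^*\|\le r_j/2$, so the new sets in Step 3 contain the $u_i^*$. They are also contained in the old sets. This is clear for $j=0$. For $j\ge1$, a point within $r_j$ of $\bar u_i^j$ has distance at most
$$r_j+\tfrac12r_j+\tfrac12r_{j-1}=\tfrac78r_{j-1}$$
from $\bar u_i^{j-1}$. Thus Step 3 does not increase $F$ or the gap, and Lemma 3.2 completes the induction. The error bound follows from the stopping rule and Lemma 2.3.

Phase $j$ has $O(E_j^{-d/(2d+4)})$ rounds. By Lemma 2.4(i), the functions sent in Step 3 cost $O(E_j^{-d/2})$ bits. The functions sent in Step 4(a) have norm at most $r_j$, so each costs only $O(E_j^{-d/4})$ bits. The $F_i$ are bounded on $K$ by a public constant. An evaluation therefore costs $O(\log(2+M/\eta))$ bits, which is also $O(E_j^{-d/4})$. The cost of phase $j$ is thus
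$$O\big(E_j^{-d/2}+E_j^{-d/4-d/(2d+4)}\big)=O\big(E_j^{-d/2}\big).$$
Every executed phase has $E_j>\varepsilon^2/(2R)$. Summing the two geometric series proves the assertion. □

**Remark 3.4.** The output satisfies the control constraints exactly, and $\|y(\bar u)-y^*\|_{C(\overline\Omega)}\le C\varepsilon$. In particular, $y(\bar u)\ge\psi-C\varepsilon$.

For boxes, the response at a point depends only on the price at that point. A few responses then determine a nonlinear model of $F$. The next lemma shows that this model tolerates the encoding errors of Lemma 2.4.

**Lemma 3.5 (Truncation of Prices).** *If $\xi\in2K$, $t\ge0$ and $v\in L^2(\Omega)$, then $|(v,(\xi-t)_+)|\le4\Lambda|v|_*$.*

*Proof.* By density we may assume that $\xi=G\mu$ with $\mu\in L^2(\Omega)$ and $\|\mu\|_{L^1}\le2\Lambda$. Let $\beta$ be smooth and convex, with $\beta=0$ on $(-\infty,0]$, $0\le\beta'\le1$ and $\beta''$ bounded. Put $y=Gv$. Testing $-\Delta\xi=\mu$ with $\beta'(\xi)$ gives
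$$\int_\Omega\beta''(\xi)|\nabla\xi|^2\le2\Lambda .$$
Testing it with $y\beta'(\xi)$ gives
$$(v,\beta(\xi))=\int_\Omega\beta'(\xi)\nabla y\cdot\nabla\xi=\int_\Omega\mu\,y\,\beta'(\xi)-\int_\Omega y\,\beta''(\xi)|\nabla\xi|^2 .$$
Hence $|(v,\beta(\xi))|\le4\Lambda\|y\|_{L^\infty}$. Now let $\beta$ tend uniformly to $(\cdot-t)_+$. □

**Theorem 3.6 (Box Constraints).** *For $\varepsilon\in(0,\frac12)$ there is a deterministic protocol that returns, for every game in $\mathcal G_{\rm box}$, a point within $\varepsilon$ of $u^*$. It uses $O(\log^2(1/\varepsilon))$ price rounds and $O(\varepsilon^{-d}\log^{2+d/2}(1/\varepsilon))$ bits.*

*Proof.* Keep $U_i'=U_i$. Fix $k\in\mathbb N$ and put $t_l=2^l$ for $-k\le l\le2k$. Given $w\in\operatorname{dom}\Phi$, the players send $\chi_iu_i(p)$ to accuracy $s=2^{-k}/k$ for the $6k+3$ prices $p=w$ and $p=w\pm t_l$.

For $t\in\mathbb R$, let $\varrho(x,t)$ be the value of $\nabla F(w+t)-\nabla F(w)$ at $x$, as given by the pointwise projection formula. It is nondecreasing and $L$-Lipschitz in $t$, and $\varrho(x,0)=0$. With $\beta(x,t)=\int_0^t\varrho(x,t')\,dt'$ we have
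$$F(p)=F(w)+(\nabla F(w),p-w)+\int_\Omega\beta(x,p-w)\,dx. \tag{3.4}$$
For $t>0$ define
$$\varrho^+(x,t)=\begin{cases}\varrho(x,t_{-k}),&t\le t_{-k},\\\varrho(x,t_l),&t_{l-1}<t\le t_l,\ \ -k<l\le 2k,\\\varrho(x,4^k)+L(t-4^k),&t>4^k.\end{cases}$$
For $t<0$ use the mirror image of this construction, based on the values $\varrho(x,-t_l)$. Let $\beta^+(x,t)=\int_0^t\varrho^+(x,t')\,dt'$. For $t\neq0$,
$$|\varrho(x,t)|\le|\varrho^+(x,t)|\le|\varrho(x,2t)|+L2^{-k}\mathbf 1_{\{|t|\le2^{-k}\}}+L(|t|-4^k)_+ .$$
Integration gives
$$\beta\le\beta^+,\qquad\beta^+(x,t/2)\le\tfrac12\beta(x,t)+L4^{-k}+\tfrac L2\big(|t|/2-4^k\big)_+^2. \tag{3.5}$$

Consider the model
$$m(p):=(\nabla F(w),p-w)+\int_\Omega\beta^+(x,p-w)\,dx+\Phi(p).$$
Then $D\le F(w)+m$. Since $K$ is bounded in $L^{5/2}(\Omega)$,
$$\int_\Omega\big(|p^*-w|/2-4^k\big)_+^2\le2^{-k}\int_\Omega|p^*-w|^{5/2}\le C2^{-k}.$$
Hence (3.4), (3.5) and the convexity of $\Phi$ imply
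$$F(w)+m\big(\tfrac12(w+p^*)\big)\le\tfrac12D(w)+\tfrac12D(p^*)+C2^{-k}. \tag{3.6}$$

The function $\beta^+(x,t)$ is the sum of the public term $\frac L2(|t|-4^k)_+^2$ and $6k+2$ terms of the form $c(x)(\pm t-t')_+$. Here $t'\ge0$, and $c$ is a difference of two of the gradients $\nabla F(w)$, $\nabla F(w\pm t_l)$. Let $\tilde m$ arise from $m$ by replacing all gradients by their decoded values. By Lemma 3.5,
$$|\tilde m-m|\le Cks=C2^{-k}\quad\text{on }\operatorname{dom}\Phi .$$

The function $\tilde m$ is public and bounded below. Choose $w^+$ with $\tilde m(w^+)\le\inf\tilde m+2^{-k}$. Then (3.6) gives
$$\operatorname{gap}(w^+)\le\tfrac12\operatorname{gap}(w)+C2^{-k}.$$
Starting from $w=0$, after $k$ such updates we have $\operatorname{gap}(w)\le C2^{-k}$. Choose $k$ with $2^k$ of order $\varepsilon^{-2}$ and large enough for Lemma 2.3 to give $\|u(w)-u^*\|\le\varepsilon$. There are $O(k^2)$ rounds, and each costs $O((k2^k)^{d/2})$ bits. □

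## 4 Lower Bounds

Throughout this section $\Omega$ is any domain as in Section 2, and
$$N=2,\quad B_1=B_2=\Omega,\quad f=0,\quad\psi\le0\text{ on }\overline\Omega,\quad\psi=0\text{ on a closed cube }Q\subset\Omega. \tag{4.1}$$
Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\varphi\ge0$ and $\max\varphi=1$. We divide $Q$ into $m=k^d$ cubes $x_j+[0,h]^d$ and put
$$\varphi_j(x):=h^2\varphi\big((x-x_j)/h\big),\qquad e_j:=-\Delta\varphi_j .$$
The $e_j$ have disjoint supports and mean zero. They are bounded in $L^\infty(\Omega)$ independently of $h$, and $Ge_j=\varphi_j$.

The idea of the first bound is that a violation of size $h^2$ in any one of the $m$ cubes can force a change of size $h$ in the equilibrium controls.

**Theorem 4.1 (Lower Bound for Bits).** *Assume (4.1). There are $R_0,\tau_0,\varepsilon_0,c>0$, depending only on $\Omega$, $\psi$ and $Q$, such that the following holds for $R\ge R_0$, $\tau\le\tau_0$ and $\varepsilon\le\varepsilon_0$. Every randomized protocol that is $\varepsilon$-accurate on $\mathcal G_{\rm box}$ costs at least $c\,\varepsilon^{-d}$ bits. This remains true on the subclass of games that satisfy SUFR and have $\alpha_i=1$, $y_d^i=0$ and $\|a_i\|_{L^\infty},\|b_i\|_{L^\infty}\le R_0$.*

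*Proof.* We use the following theorem [14]. If two parties hold sets $I_1,I_2\subset\{1,\dots,m\}$, then deciding whether $I_1\cap I_2=\emptyset$ with success probability $2/3$ requires $\Omega(m)$ bits, even with shared randomness.

*The games.* Fix disjoint closed balls $S_1,S_2\subset\Omega\setminus Q$. There are constants with
$$0<g_0\le G(x,z)\le g_1\quad\text{for }x\in Q,\ z\in S_1\cup S_2 .$$
Put $H=2+3g_1/g_0$ and $\nu=h/(2\sqrt{g_1})$. For small $h$, choose $A_i\subset S_i$ of measure $\nu^2$, and let $\rho_i=\chi_{A_i}+H\chi_{S_i\setminus A_i}$. Player $i$ takes $\alpha_i=1$, $y_d^i=0$ and
$$a_i=\rho_i-\rho_{3-i}+\sum_{j=1}^m\big(\tfrac12-\mathbf 1_{I_i}(j)\big)e_j,\qquad b_i=a_i+2\chi_{S_i}+h^3\chi_{\Omega\setminus S_i}.$$
These bounds depend only on $I_i$ and are uniformly bounded. The state of $a=(a_1,a_2)$ is
$$y(a)=\sum_{j=1}^m\big(1-\mathbf 1_{I_1}(j)-\mathbf 1_{I_2}(j)\big)\varphi_j .$$
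It vanishes outside $Q$, and $|y(a)|\le h^2$. For $u\in U$ write $t_i=u_i-a_i\ge0$. Since $y(u)\ge y(a)$, the state constraint holds automatically outside $Q$.

The functions $2G\chi_{S_i}-\psi$ are continuous and positive on $\overline\Omega$, hence at least $2\tau_0$ for some $\tau_0>0$. If $h^2\le\tau_0$, the choice $u_i=b_i$ verifies SUFR with margin $\tau_0$.

Now let $u$ be any generalized Nash equilibrium, with state $y$. The gradient of $J_i$ with respect to $u_i$ is $u_i+Gy$.

*Disjoint sets.* In this case $y(a)\ge0$, so every point of $U$ is feasible. On $S_i$ we have $u_i+Gy\ge1$, and optimality forces $t_i=0$ there. Therefore
$$\|u-a\|\le Ch^3. \tag{4.2}$$

*Intersecting sets.* We claim that, for small $h$,
$$\|u-a\|\ge\nu. \tag{4.3}$$
Suppose not. Then $\|Gy\|_{L^\infty}\le Ch\le1$. Moreover, $t_i<1$ on a set $A_i'\subset A_i$ of positive measure.

Assume that $\mu_i:=\int_{S_i\setminus A_i}t_i>0$, and consider the direction
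$$\xi=-t_i\chi_{S_i\setminus A_i}+\frac{g_1\mu_i}{g_0|A_i'|}\chi_{A_i'} .$$
For small $\sigma>0$ we have $u_i+\sigma\xi\in U_i$. Since $G\xi\ge0$ on $Q$, this deviation satisfies the state constraint. But
$$(u_i+Gy,\xi)\le-(H-1)\mu_i+3\frac{g_1}{g_0}\mu_i=-\mu_i<0,$$
which contradicts the optimality of $u_i$. Hence $t_i=0$ a.e. on $S_i\setminus A_i$, for both players.

There is $x_0\in Q$ with $y(a)(x_0)=-h^2$. Feasibility at $x_0$ and the Cauchy–Schwarz inequality give
$$h^2\le G(t_1+t_2)(x_0)\le g_1\sum_{i=1}^2\int_{A_i}t_i+Ch^3\le2g_1\nu^2+Ch^3=\tfrac12h^2+Ch^3 .$$
This is false for small $h$, which proves (4.3).

*The reduction.* Given a small $\varepsilon$, take the largest $k$ for which $\nu\ge8\varepsilon$. Then $h$ is of order $\varepsilon$, $m$ is of order $\varepsilon^{-d}$, and the righthand side of (4.2) is at most $\varepsilon$.

Run an $\varepsilon$-accurate protocol and suppose that it succeeds. For disjoint sets, both players have $\|\hat u_i-a_i\|\le2\varepsilon$. For intersecting sets, $\|\hat u-a\|\ge7\varepsilon$, so some player has $\|\hat u_i-a_i\|>4\varepsilon$. Two further bits therefore decide disjointness, and the assertion follows from [14]. □

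For the number of rounds we allow much stronger queries than prices, and we drop the restriction to finitely many bits.

**Definition 4.2 (Tariff Method).** A *tariff query* consists of an index $i$ and a continuous convex function $\kappa:L^2(\Omega)\to\mathbb R$. The answer is the exact minimizer of $c_i+\kappa$ over $U_i$, together with the minimal value. A *tariff method with $T$ rounds* makes at most $NT$ such queries and then outputs a point $\hat u\in L^2(\Omega)^N$. Each query and the output are deterministic functions of the public data and of all earlier answers.

For example, the tariff
$$\kappa(u_i)=\tfrac12\|y(u_i,u_{-i})\|^2+\tfrac\gamma2\|(\psi-y(u_i,u_{-i}))_+\|^2$$
gives a best response in the penalized game of [11]. Proximal and augmented Lagrangian subproblems of a single player are also of this form.

Algorithm 1 can be run as a tariff method with the same number of rounds. Its responses are obtained from
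$$\kappa(u_i)=-(p,\chi_iu_i)+\ell\,(\|u_i-\bar u_i\|-r_j)_+,$$
where $\ell$ exceeds a public bound for the Lipschitz constant of $c_i-(p,\chi_i\,\cdot)$ on the ball of radius $R$. This penalty is exact because moving toward $\bar u_i$ keeps a point in $U_i$.

**Theorem 4.3 (Lower Bound for Rounds).** *Assume (4.1). There are $R_0,\tau_0,c>0$, depending only on $\Omega$, $\psi$ and $Q$, such that the following holds for $R\ge R_0$ and $\tau\le\tau_0$. For every tariff method with $T\ge1$ rounds there is a game in $\mathcal G$ that satisfies SUFR and for which*
$$\|\hat u-u^*\|\ge c\,T^{-1-2/d}.$$

*Proof.* Since a method may ignore rounds, it suffices to treat large $T$. Let $n=4T+2$, and let $m=k^d$ be the least $d$-th power with $m\ge4n$. Let $V=\operatorname{span}\{e_1,\dots,e_m\}$, which is orthogonal to the constants. For $\xi\in V$, denote by $|\xi|_\infty$ the largest modulus of its coefficients in the orthonormal basis $e_j/\|e_j\|$. Scaling gives
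$$\|\Delta\xi\|_{L^\infty}\le C_\varphi h^{-2-d/2}|\xi|_\infty. \tag{4.4}$$
Put $\omega=h^{2+d/2}/(4nC_\varphi)$. This number is of order $T^{-3/2-2/d}$.

*The games.* Let $v_1,\dots,v_n\in V$ be orthonormal, and put
$$v_{n+1}=0,\qquad\ell_t=v_t-v_{t+1},\qquad\pi_t=\sum_{l\le t}\frac{2(n-l)+1}{2n}\,v_l .$$
Assume that
$$|\pi_n|_\infty\le2. \tag{4.5}$$
Take $\alpha_i=1$, $y_d^i=-\chi_Q$ and
$$U_1=\Big\{s_0+\sum_{t\text{ odd}}s_t\ell_t\Big\},\qquad U_2=\Big\{s_0-\omega v_1+\sum_{t\text{ even}}s_t\ell_t\Big\}.$$
Here $1\le t\le n$, and in each set $s_0$ ranges over $[0,1]$ and $s_t$ over $[0,2\omega]$.

The $V$-components of these controls have norm $O(\omega\sqrt n)$, which tends to zero as $T\to\infty$. So the sets are uniformly bounded. Since $G1-\psi$ is positive on $\overline\Omega$, the choice $s_0=1$ verifies SUFR with a fixed margin for large $T$.

We claim that the variational equilibrium is
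$$u_1^*=\omega\sum_{t=1}^n(-1)^{t+1}v_t,\qquad u_2^*=-u_1^*. \tag{4.6}$$
This point corresponds to $s_0=0$ and $s_t=\omega$, and its state is $y^*=0\ge\psi$. Let $\pi=2n\omega\pi_n$ and $\lambda^*=\chi_Q-\Delta\pi$. By (4.4) and (4.5), $\lambda^*\ge0$. It is supported in $Q$, where $y^*=\psi$. For $p^*=G\lambda^*$ we have $p^*+q_i=\pi$.

If $\ell_t$ occurs in $U_i$, then $(\pi,\ell_t)$ and $(u_i^*,\ell_t)$ both equal $2\omega$ for $t<n$, and both equal $\omega$ for $t=n$. Also $(\pi-u_i^*,1)=0$. Hence $u_i^*=\operatorname{Proj}_{U_i}\pi$, and (2.3) holds. This proves the claim.

*Answering the queries.* We choose the $v_t$ while the method runs. Suppose that $v_1,\dots,v_l$ have been chosen, where initially $l=0$. Before a query to player 1 we make $l$ even, and before a query to player 2 we make $l$ odd. Each time this requires at most one new vector.

Let $U_i^l$ be the subset of $U_i$ on which $s_t=0$ for all $t>l$. By the choice of parity, $U_i^l$ is determined by $v_1,\dots,v_l$, and the omitted $\ell_t$ involve only later vectors. We answer with the minimizer $u$ of $c_i+\kappa$ over $U_i^l$ and its value. As $\kappa$ is continuous, there is a subgradient
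$$\xi\in\partial(c_i+\kappa)(u)\quad\text{with}\quad(\xi,u'-u)\ge0\ \text{ for all }u'\in U_i^l .$$
We record $\xi$ and choose all later vectors orthogonal to it. The inequality then holds on the final set $U_i$. Hence the answer is correct for the final game.

When the method outputs $\hat u$, at most $2T<n/2$ vectors have been chosen. We record $\hat u_1$ as well and choose the remaining vectors.

*Choosing the vectors.* Each new unit vector $v_t\in V$ is required to be orthogonal to the earlier vectors and to all functions recorded so far. We also require its coefficient to vanish at every index where the coefficient of $\pi_{t-1}$ exceeds $1$ in modulus. There are at most $n$ such indices, since $\|\pi_{t-1}\|^2\le n$. Altogether there are at most $3n<m$ homogeneous linear conditions, so $v_t$ exists.

In passing from $\pi_{t-1}$ to $\pi_t$, only coefficients of modulus at most $1$ change, and they change by at most $1$. Thus $|\pi_t|_\infty\le2$ for all $t$, which gives (4.5).

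Finally, $\hat u_1$ is orthogonal to at least $n/2$ of the $v_t$. By (4.6),
$$\|\hat u_1-u_1^*\|\ge\omega\sqrt{n/2}\ge c\,T^{-1-2/d}.\qquad\square$$

**Corollary 4.4 (Sharp Complexity).** *Assume (4.1), and let $R$ be sufficiently large and $\tau$ sufficiently small. Then, as $\varepsilon\to0$:*

*(i) The least cost of an $\varepsilon$-accurate protocol is $\Theta(\varepsilon^{-d})$ bits. This holds on $\mathcal G$ and on $\mathcal G_{\rm box}$, for deterministic and for randomized protocols.*

*(ii) The least number of rounds in which a tariff method approximates the variational equilibrium of every game in $\mathcal G$ to accuracy $\varepsilon$ is $\Theta(\varepsilon^{-d/(d+2)})$.*

*Algorithm 1 attains both orders simultaneously.*

*Proof.* Combine Theorems 3.3, 4.1 and 4.3. □

**Remark 4.5.** Responses are Lipschitz continuous in the price. By Lemma 2.4(ii), someone who knew $p^*$ could therefore guide the players to accuracy $\varepsilon$ by announcing $O(\varepsilon^{-d/2})$ bits. Finding an equilibrium costs the square of this bound.

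**Remark 4.6.** Both lower bounds are worst-case statements, and the hard control sets oscillate on a scale that shrinks with $\varepsilon$. Smoother private data may be cheaper. We have not determined whether Theorem 4.3 extends to randomized methods, or to methods that may return a non-variational equilibrium. Theorem 4.1 has neither restriction.
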